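\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{Multilevel Monte-Carlo for own funds and the SCR\\ when management reacts to them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an insurer whose management reacts continuously to its own funds and to the stress tests that define its SCR, while the own funds are themselves expected values under this management. The model is a diffusion with bounded Lipschitz coefficients and a Lipschitz payoff, and its own funds are assumed to be Lipschitz in the state. We determine the worst-case number of coefficient evaluations needed to compute the own funds with root mean square error $\eps$, uniformly in the dimension. This number is $\eps^{-2+o(1)}$ when the feedback acts on the drift only, and $\eps^{-4+o(1)}$ when the volatility may also depend on the unstressed own funds. It is $\exp(\Theta(\log^2(1/\eps)/\log\log(1/\eps)))$ when the volatility may depend on the SCR, and no algorithm then has a cost polynomial in the dimension and in $1/\eps$. The lower bounds apply to all adaptive randomized algorithms. The first two rates are attained by a new multilevel estimator, which also computes the expected SCR at future dates for Lipschitz aggregation formulas. Under the same assumptions, it removes the curse of dimensionality for forward-backward equations whose volatility depends on the backward component $Y$.
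\end{abstract}

\section{Introduction}

Under the standard formula of Solvency~II, an insurer values its own funds in the current state and after each of a list of shocks. The resulting losses are aggregated into the Solvency Capital Requirement (SCR). Projecting the SCR to a future date is therefore a nested simulation problem. Alfonsi, Cherchali and Infante Acevedo~\cite{ACI} showed that, for the interest rate module and under an integrability condition on near ties, multilevel Monte-Carlo (MLMC) solves it with precision $\eps$ at cost $O(\eps^{-2})$.

In their Asset Liability Management (ALM) model, the allocation is fixed beforehand and the SCR is only an output. Their experiments suggest, however, that the investment strategy should be adjusted in view of the SCR. This is indeed the purpose of the projection: dividends, crediting rates and allocations are decided according to the solvency of the company. Once such a rule enters the model, the computation becomes circular. The own funds depend on future decisions, these depend on future stress tests, and each stress test is a new valuation of the own funds. The present paper determines the cost of this circularity.

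We take the horizon as the unit of time and work under the pricing measure. The state $X\in\R^d$ gathers market factors, book values and reserves. Path dependence makes $d$ large, so we look for bounds that do not depend on it. The $p$-th stress, $1\le p\le P$, moves $x$ to $x+S_p(t,x)$, and we set $S_0=0$. If $u(t,x)$ denotes the own funds, the results of the stress tests form the vector
$$\bu(t,x)=\big(u(t,x+S_p(t,x))\big)_{0\le p\le P}\in\R^{P+1}.$$
The SCR is a function of this vector, for instance $h(y)=\max_p\,(y_0-y_p)$. Given a Brownian motion $W$ of any dimension, the model is
\begin{equation}\label{model}
dX^{t,x}_s=b\big(s,X^{t,x}_s,\bu(s,X^{t,x}_s)\big)ds+\sigma\big(s,X^{t,x}_s,\bu(s,X^{t,x}_s)\big)dW_s,\quad X^{t,x}_t=x,\qquad u(t,x)=\E[g(X^{t,x}_1)].
\end{equation}
We use the Euclidean norm on $\R^d$, the Hilbert--Schmidt norm on matrices and the maximum norm on $\R^{P+1}$. For a given $\Lambda>0$, our assumptions are the following.
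\begin{itemize}
\item[(A.1)] The functions $b,\sigma,g,S_1,\dots,S_P$ are $\Lambda$-Lipschitz in $x$ and in $y$, and $1/2$-H\"older in $t$ with constant $\Lambda$. Moreover $|b|\le\Lambda$ and $|\sigma|\le\Lambda$.
\item[(A.2)] Equation~\eqref{model} has a measurable solution $u$ that is $\Lambda$-Lipschitz in $x$.
\end{itemize}
No ellipticity or differentiability is required. A Lipschitz solution always exists when $b$ and $\sigma$ have small Lipschitz constants, which corresponds to a short horizon (Lemma~\ref{lem_exist}). For long horizons without stresses, see Delarue~\cite{Del}. We distinguish three nested classes of models satisfying (A.1) and (A.2), each containing all dimensions:
\begin{itemize}
\item $\cM_1$: the volatility $\sigma$ does not depend on $y$;
\item $\cM_2$: the volatility depends on $y$ only through the unstressed value $y_0$;
\item $\cM_3$: no restriction.
\end{itemize}
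In all three, the drift may depend on the whole vector $y$. An algorithm evaluates $b,\sigma,g$ and the $S_p$ at points that it chooses adaptively and at random. Its cost is the expected number of evaluations. We denote by $\cN_j(\eps)$ the least worst-case cost on $\cM_j$ of an algorithm that estimates $u(0,0)$ with root mean square error at most $\eps$ for every model of $\cM_j$.

Several lines of work are related to this problem. MLMC is due to Heinrich~\cite{Hei} and Giles~\cite{Gil}. For one level of nesting, we refer to \cite{GG,ACI,Bou}. Multi-year solvency and cost-of-capital valuation are discussed in \cite{VD,Moh,ELL}. Syed and Wang~\cite{SW}, Sun et al.~\cite{SWB} and \c{S}en et al.~\cite{SHK} reach or approach the cost $\eps^{-2}$ for any fixed number of nestings, with constants that grow quickly with this number. In~\eqref{model} the number of nestings is infinite. The multilevel Picard method~\cite{EHJK,HJKNW} handles this situation for semilinear equations, where the forward process does not depend on $u$. It has been extended to McKean--Vlasov equations~\cite{HKN} and to the paths of decoupled backward equations~\cite{HJKN}. Without stresses, \eqref{model} is a coupled forward-backward equation~\cite{Ant,Del}. The schemes available for such equations rely on space grids~\cite{DM}, regression~\cite{BZ}, trees~\cite{CCD} or neural networks~\cite{HL}. We know of no earlier algorithm with a proven cost polynomial in $d$ and $1/\eps$ when the volatility depends on the solution.

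We prove that, for every $\Lambda>0$ and $P\ge1$, as $\eps\to0$,
\begin{equation}\label{main}
\cN_1(\eps)=\eps^{-2+o(1)},\qquad \cN_2(\eps)=\eps^{-4+o(1)},\qquad \log\cN_3(\eps)\asymp\frac{\log^2(1/\eps)}{\log\log(1/\eps)}.
\end{equation}
The three regimes have a simple explanation. Independent errors made in the drift average out over time, whereas errors made in the volatility do not. For the volatility we use another fact: the multilevel corrections to the own funds can be made exact martingales, so the small and expensive ones need to be refreshed only rarely. Stressed own funds are not martingales, and the last lower bound shows that nothing can replace this property. That bound already holds for $d\le1/\eps$, so it excludes any cost polynomial in $d$ and $1/\eps$.

Section~\ref{sec_upper} presents the estimators and proves the upper bounds in~\eqref{main}. Section~\ref{sec_lower} proves the lower bounds, and Section~\ref{sec_alm} discusses their meaning for the ALM. Appendix~\ref{app} contains the technical lemmas.

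\section{Mathematical analysis of Monte-Carlo estimators of the own funds}\label{sec_upper}

We write $\|\cdot\|$ for the $L^2$ norm. Unless stated otherwise, $C$ denotes constants that depend only on $\Lambda$ and $P$. Let $X=X^{t,x}$. By (A.1), $\|X_s-X_r\|\le2\Lambda|s-r|^{1/2}$. By the Markov property, $Y_s=u(s,X_s)$ is a martingale. Hence $|u(t,x)-u(s,x)|\le2\Lambda^2|s-t|^{1/2}$. The functions
$$\beta(s,x)=b(s,x,\bu(s,x))\quad\text{and}\quad\sigma(s,x,\bu(s,x))$$
are thus Lipschitz in $x$ and $1/2$-H\"older in $s$, with constant $C$.

\subsection{Nested Monte-Carlo estimator}

Let $J\ge1$ and $\widehat u_0(t,x)=g(x)$. To define $\widehat u_n(t,x)$, we simulate $J$ independent Euler schemes for~\eqref{model} with $J$ equal steps on $[t,1]$. Each value of $u$ that they require is replaced by a new copy of $\widehat u_{n-1}$. We then average $g$ over the $J$ terminal points.

\begin{theorem}\label{thm_nested}
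Assume (A.1) and (A.2). Let $L=\log(1/\eps)$, $J=\lceil\eps^{-4}\rceil$ and $n=\lceil5L/\log L\rceil$. For $\eps$ small enough, depending on $\Lambda$ and $P$, we have $\sup_{t,x}\|\widehat u_n(t,x)-u(t,x)\|\le\eps$, and the cost is at most $\exp(CL^2/\log L)$.
\end{theorem}

In particular, the solution in (A.2) is unique.

\begin{proof}
Let $e_n(t)=\sup_x\|\widehat u_n(t,x)-u(t,x)\|^2$, so that $e_0\le C$. Let $\widehat X$ be one of the Euler schemes, driven by the same Brownian motion as $X$, and let $\fl r$ be the last grid point before $r$. It\^o's isometry gives
$$\|\widehat X_s-X_s\|^2\le C\int_t^s\Big(\|\widehat X_{\fl r}-X_{\fl r}\|^2+J^{-1}+e_{n-1}(\fl r)\Big)dr.$$
Since $g(\widehat X_1)$ has variance at most $C$, Gronwall's lemma yields $e_n(t)\le C/J+C\int_t^1e_{n-1}(\fl r)dr$. Set $\bar e_n=\sup_te^{-L(1-t)}e_n(t)$. As $L\le J$, we get $\bar e_n\le C/J+(C/L)\bar e_{n-1}$. For our choice of $n$, this gives $\bar e_n\le C\eps^4$ and thus $e_n\le C\eps^3\le\eps^2$. The cost is at most $(CJ^2)^n$.
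\end{proof}

\subsection{The multilevel Monte-Carlo estimator}

We now consider the class $\cM_q$ with $q\in\{1,2\}$, and write $\sigma(s,x,y_0)$ for the volatility. We fix an integer $M\ge400$ and set $\rho=2/\sqrt M\le1/10$. As in~\cite{Del,CCD}, we cut $[0,1]$ into intervals of length at most $\tau$ and treat them backwards. The value of $\tau$ will depend only on $\Lambda$, $P$ and $M$. Let $[t_0,t_1]$ be one of these intervals, and suppose that we have estimators $V_l(x)$, $l\ge0$, with
\begin{equation}\label{hypV}
\sup_x\|V_l(x)-u(t_1,x)\|\le\rho^l/2.
\end{equation}
For $t_1=1$ we take $V_l=g$.

Let $t\in[t_0,t_1)$ and $x\in\R^d$. We set $\cT_l=\{t+m(t_1-t)M^{-l}:0\le m<M^l\}$ and denote by $\fl s_l$ the largest point of $\cT_l$ not exceeding $s$. We construct processes $X^0,X^1,\dots$ on $[t,t_1]$, all started at $x$ and driven by the same Brownian motion $W$. Level $l$ also receives an independent random seed at each date of $\cT_l\cup\{t_1\}$. This seed provides the randomness of all auxiliary simulations that the level launches at that date. The $\sigma$-field $\F_s$ is generated by $W$ and by the seeds of all levels, up to time $s$ included. We take $X^0\equiv x$ and set
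$$\xi_l=V_l(X^l_{t_1}),\qquad\Delta_0=\xi_0,\qquad\Delta_l=\xi_l-\xi_{l-1}\quad(l\ge1),\qquad D^l_s=\E[\Delta_l|\F_s].$$
Suppose that the levels $j<l$ are defined for all starting points. Level $l$ uses three ingredients.

\begin{enumerate}
\item \emph{Estimators at a point.} With independent copies $\Delta_i^{(m)}$ of $\Delta_i$ started from $(t,x)$, let
\begin{equation}\label{defU}
U_j(t,x)=\sum_{i=0}^j\frac1{M^{j-i}}\sum_{m=1}^{M^{j-i}}\Delta^{(m)}_i,\qquad B_j(t,x)=b\Big(t,x,\big(U_j(t,x+S_p(t,x))\big)_{0\le p\le P}\Big),\qquad B_{-1}=0.
\end{equation}
\item \emph{The drift.} At each $s\in\cT_l$, we draw independent Bernoulli variables $I_j$ with means $M^{-j}$ and set
$$\widehat b^l_s=\sum_{j<l}M^jI_j\,(B_j-B_{j-1})(s,X^l_s).$$
A term is computed, with new simulations, only if $I_j=1$.
\item \emph{The own funds along the path} (omitted if $q=1$). For $j<l$ and $s\in\cT_{l-j}$, we copy the current state of the levels $0,\dots,j$. This state consists of their positions and of all the estimates they are currently using, including those made at time $s$. From it we run $M^{l-j}$ independent continuations up to $t_1$, with new Brownian increments and new seeds. Let $\widehat D^{l,j}_s$ be the mean of the resulting values of $\Delta_j$. For $s\in[t,t_1)$, we set
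$$\widehat Y^l_s=\sum_{j<l}\widehat D^{l,j}_{\fl s_{l-j}}.$$
\end{enumerate}
Level $l$ is then the Euler scheme
\begin{equation}\label{defX}
X^l_s=x+\int_t^s\widehat b^l_{\fl r_l}\,dr+\int_t^s\sigma\big(\fl r_l,X^l_{\fl r_l},\widehat Y^l_r\big)\,dW_r.
\end{equation}

The recursion~\eqref{defU} is of multilevel Picard type~\cite{EHJK,HJKNW}, and the random levels in step~2 follow Rhee and Glynn~\cite{RG}. Accurate corrections are also evaluated on coarse grids in~\cite{Hei,HJKN}, where this relies on smoothness. In step~3, the lower levels are \emph{continued from their own positions}, and are not restarted from $X^l_s$. This makes each correction $D^j$ an exact martingale, and no smoothness is needed.

\begin{theorem}\label{thm_mlmc}
Let $q\in\{1,2\}$ and $\delta>0$. There are $M$, $\tau$ and $C_\delta$, depending only on $\Lambda$, $P$ and $\delta$, with the following property. For every model in $\cM_q$, every $(t,x)\in[0,1)\times\R^d$ and every $\eps\in(0,1)$, the estimator $U_l(t,x)$ with $l=1+\lceil\log(5/\eps)/\log(1/\rho)\rceil$ satisfies $\|U_l(t,x)-u(t,x)\|\le\eps$ and has cost at most $C_\delta\,\eps^{-2q-\delta}$.
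\end{theorem}

\begin{remark}\label{rk_f}
A running cash flow $f(s,X_s,\bu(s,X_s))$ that satisfies the same assumptions as $b$ is covered. Add a coordinate $a$ with drift $f$, replace $g$ by $g+a$, and evaluate the coefficients at $(y_p-a)_p$. Without stresses, Theorem~\ref{thm_mlmc} thus applies to
$$dX_s=b(s,X_s,Y_s)ds+\sigma(s,X_s,Y_s)dW_s,\qquad Y_s=\E\Big[g(X_1)+\int_s^1f(r,X_r,Y_r)dr\,\Big|\,\F_s\Big],$$
provided that $Y_s=u(s,X_s)$ for a Lipschitz decoupling field $u$. This system represents the possibly degenerate quasilinear equation
$$\partial_tu+\tfrac12\mathrm{tr}\big(\sigma\sigma^\top(t,x,u)\nabla^2u\big)+b(t,x,u)\cdot\nabla u+f(t,x,u)=0.$$
\end{remark}

\begin{remark}
Suppose that the bounds on $|b|$, $|\sigma|$ and the H\"older constants are $B\Lambda$ instead of $\Lambda$, with $B\ge1$. Dividing $x$ and $u$ by $B$ gives the cost $C_\delta(B/\eps)^{2q+\delta}$. This is polynomial in $d$ whenever $B$ is, for example when $\sigma$ is a square matrix with bounded operator norm. The number of random draws and vector operations exceeds the number of evaluations by at most a power of $\log(1/\eps)$.
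\end{remark}

The theorem rests on the following error estimate.

\begin{lemma}\label{lem_err}
There is $\tau>0$, depending only on $\Lambda$, $P$ and $M$, such that \eqref{hypV} implies, for all $l\ge0$ and all $(t,x)\in[t_0,t_1)\times\R^d$,
$$d_l:=\sup_{s\in[t,t_1]}\|X^l_s-X^{t,x}_s\|\le\frac{\rho^l}{2\Lambda}\qquad\text{and}\qquad\|U_l(t,x)-u(t,x)\|\le5\rho^{l-1}.$$
\end{lemma}

\begin{proof}
Write $X=X^{t,x}$. The seeds are independent of $W$, so $Y_s=u(s,X_s)$ is an $(\F_s)$-martingale. We will use repeatedly that $M^{-1/2}=\rho/2$.

Suppose first that the bound on $d_i$ holds for all $i\le j$. Then \eqref{hypV} and (A.2) give, for $i\le j$,
\begin{equation}\label{var}
\|\xi_i-Y_{t_1}\|\le\rho^i,\qquad\mathrm{Var}(\Delta_i)^{1/2}\le2\rho^{i-1}.
\end{equation}
For $i=0$, the second bound comes from $\Delta_0=V_0(x)$. Since $\E[U_j(t,x)]=\E[\xi_j]$, we obtain
\begin{equation}\label{errU}
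\|U_j(t,x)-u(t,x)\|\le\rho^j+\sum_{i\le j}2\rho^{i-1}(\rho/2)^{j-i}\le5\rho^{j-1}.
\end{equation}
It remains to bound $d_l$, which we do by induction. We have $d_0\le2\Lambda\sqrt\tau$. Let $l\ge1$, and assume the claim for all $j<l$ and all starting points.

\emph{The drift.} By~\eqref{errU}, $\|B_j(s,z)-\beta(s,z)\|\le C\rho^{j-1}$ for all $(s,z)$ and $0\le j<l$. Let $s\in\cT_l$, and condition on $W$ up to $s$ and on the seeds strictly before $s$. The conditional mean of $\widehat b^l_s$ telescopes to that of $B_{l-1}(s,X^l_s)$. It is therefore within $C\rho^{l-2}$ of $\beta(s,X^l_s)$. Using also $|B_0|\le\Lambda$, we have
$$\|\widehat b^l_s\|\le\sum_{j<l}M^{j/2}\,C\rho^{j-2}\le C\rho^{-2}2^l.$$
The conditionally centred variables at the $M^l$ dates of $\cT_l$ are orthogonal. Their time integral thus has norm at most $\tau M^{-l/2}C\rho^{-2}2^l=C\tau\rho^{l-2}$. With the regularity of $\beta$, we get
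\begin{equation}\label{errdrift}
\Big\|\int_t^s\big(\widehat b^l_{\fl r_l}-\beta(r,X_r)\big)dr\Big\|\le C\tau\,(d_l+\rho^{l-2}).
\end{equation}

\emph{The own funds.} For a process $Z$, let $\|Z\|_*^2=(t_1-t)^{-1}\int_t^{t_1}\|Z_s\|^2ds$. We write
$$\widehat Y^l_s-Y_s=\sum_{j<l}\big(\widehat D^{l,j}_{\fl s_{l-j}}-D^j_{\fl s_{l-j}}\big)+\sum_{j<l}\big(D^j_{\fl s_{l-j}}-D^j_s\big)+\E[\xi_{l-1}-Y_{t_1}|\F_s].$$
The variable $\Delta_j$ does not involve the seeds of the levels above $j$. Hence, given the past of the levels $0,\dots,j$, the continuations in step~3 are independent with mean $D^j_s$. The $j$-th term of the first sum therefore has squared norm at most $M^{-(l-j)}\mathrm{Var}(\Delta_j)$.

For the second sum, let $s_0<s_1<\cdots$ be the points of $\cT_{l-j}\cup\{t_1\}$. Since $D^j$ is a martingale,
$$\big\|D^j_{\fl\cdot_{l-j}}-D^j\big\|_*^2\le M^{-(l-j)}\sum_m\|D^j_{s_{m+1}}-D^j_{s_m}\|^2\le M^{-(l-j)}\mathrm{Var}(\Delta_j).$$
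Together with~\eqref{var}, these estimates give
\begin{equation}\label{errY}
\|\widehat Y^l-Y\|_*\le2\sum_{j<l}2\rho^{j-1}(\rho/2)^{l-j}+\rho^{l-1}\le5\rho^{l-1}.
\end{equation}

\emph{Conclusion.} By It\^o's isometry, (A.1) and~\eqref{errY}, the stochastic integrals in~\eqref{model} and~\eqref{defX} differ by at most $C\sqrt\tau(d_l+M^{-l/2}+\rho^{l-1})$ in $L^2$. Adding~\eqref{errdrift}, we find
$$d_l\le C_1\sqrt\tau\,(d_l+\rho^{l-2}),$$
where $C_1\ge2\Lambda$ depends only on $\Lambda$ and $P$. The quantity $d_l$ is finite because $b$ and $\sigma$ are bounded. Choosing $\tau\le1$ with $C_1\sqrt\tau\le\min(1/2,\rho^2/(4\Lambda))$ gives $d_l\le\rho^l/(2\Lambda)$, and also settles the case $l=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_mlmc}]
Let $A=8(4P+7)$, and suppose that $V_l$ costs at most $C_0(AM^q)^l$ with $C_0\ge1$. Let $c_l\ge1$ be the least common bound on the cost of simulating the levels $0,\dots,l$ and their terminal values, from any starting point. It also bounds the cost of a continuation.

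The estimator $U_j$ costs at most $\sum_{i\le j}M^{j-i}c_i$, and $B_j-B_{j-1}$ costs at most $4(P+1)$ times this quantity. On average, level $l$ computes $B_j-B_{j-1}$ at $M^{l-j}$ dates. It evaluates $\sigma$ at $M^l$ dates. If $q=2$, it also runs $M^{2(l-j)}$ continuations of the levels $0,\dots,j$ for each $j<l$. Adding the cost $c_{l-1}$ of the lower levels, we get
$$c_l\le C_0(AM^q)^l+(4P+7)\sum_{i<l}(l-i)M^{q(l-i)}c_i.$$
Since $\sum_{m\ge1}mA^{-m}\le4/A$, an induction gives $c_l\le2C_0(AM^q)^l$. Thus $U_l$ costs at most $4C_0(AM^q)^l$.

By Lemma~\ref{lem_err}, the estimators $U_{l+2}(t_0,\cdot)$ satisfy~\eqref{hypV} at time $t_0$. We use them as terminal estimators on the preceding interval, with $C_0$ replaced by $4(AM^q)^2C_0$. The number of intervals does not depend on $\eps$. The error $5\rho^{l-1}\le\eps$ is therefore obtained at cost $O(\eps^{-\gamma})$, where
$$\gamma=\frac{\log(AM^q)}{\log(\sqrt M/2)}.$$
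This exponent is at most $2q+\delta$ for $M$ large enough.
\end{proof}

The same paths give the expected SCR at a future date, now with the feedback included.

\begin{proposition}\label{prop_scr}
Let $q\in\{1,2\}$, $\delta>0$, $t\in[0,1]$, and let $h:\R^{P+1}\to\R$ be Lipschitz. For models in $\cM_q$, the quantity $\E[h(\bu(t,X^{0,x}_t))]$ can be estimated with root mean square error $\eps$ at cost $O(\eps^{-2q-\delta})$, uniformly in the dimension.
\end{proposition}

\begin{proof}
Here the constants may also depend on $h$ and $M$. We include $t$ in the subdivision of $[0,1]$. For $s\le t$, the function $w(s,x)=\E[h(\bu(t,X^{s,x}_t))]$ is $C$-Lipschitz in $x$. We show backwards that, at each subdivision point $s\le t$, it has estimators with error $C\rho^l$ and cost $C(AM^q)^l$.

For $s=t$, we insert $U_l$ in $h$ (or $g$, if $t=1$). Given such estimators at $t_1$, we evaluate the $l$-th one at $X^l_{t_1}$. By Lemma~\ref{lem_err}, the result $\xi'_l$ is within $C\rho^l$ of $w(t_1,X_{t_1})$ in $L^2$. We form the average $U_l$ of~\eqref{defU} with $\xi'$ in place of $\xi$, leaving the paths unchanged. As in~\eqref{errU}, it estimates $w(t_0,x)$ with error $C\rho^l$, and its cost is at most $C(AM^q)^l$.
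\end{proof}

\section{Lower bounds on the computational cost}\label{sec_lower}

The lower bound for $\cM_1$ is classical. Consider the $1$-Lipschitz functions on $\R^D$ that vanish outside $[0,1]^D$. By Bakhvalov's theorem (see \cite[Section~2.2]{Nov}), integrating them with a randomized algorithm of cost $m$ entails a worst-case error of at least $c_Dm^{-1/2-1/D}$. Take $b=0$, let $\sigma$ be a small multiple of the identity, and let $g$ be a small multiple of such a function divided by the density of $X_1$. This gives $\cN_1(\eps)\ge c'_D\,\eps^{-2D/(D+2)}$ for every $D$, as required.

For the two other classes, we construct random models in which only $g$ is unknown. The volatility records the feedback in the state, and $g$ pays a secret amount only when this record is nearly correct. The true path produces the correct record by itself, whereas an algorithm has to compute it.

\subsection{A game on a tree}\label{sec_game}

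The following game is in the spirit of the recursive oracle problem of Bernstein and Vazirani~\cite{BV}. Consider a finite tree with root $\emptyset$ and all leaves at depth $n$. Each node $\alpha$ has a \emph{secret} $\zeta_\alpha$. Each internal node has a \emph{lock}: a random element that contains the secrets of its children and determines which \emph{attempts} at this node succeed. The locks and $\zeta_\emptyset$ are independent, and $\zeta_\emptyset$ is uniform on two values.

A query consists of a leaf and of one attempt at each of its $n$ ancestors. It \emph{opens} the leaf and those ancestors at which the attempt succeeds. The answer lists these nodes, with their secrets and their locks. We call a lock $(Q,\pi)$-\emph{safe} if any procedure that adaptively reads at most $Q$ secrets of the children, and then makes one attempt, succeeds with probability at most $\pi$.

\begin{lemma}\label{lem_game}
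If all locks are $(Q,\pi)$-safe, a player who makes fewer than $Q^n$ queries finds $\zeta_\emptyset$ with probability at most $1/2+nQ^{2n}\pi$.
\end{lemma}

The proof is given in Appendix~\ref{app_game}. We apply the lemma to random models with the following properties, for some $a_0\ge100\eps$:
\begin{itemize}
\item[(i)] each evaluation of the coefficients can be answered with one query;
\item[(ii)] the locks are $(Q,\pi)$-safe, with $nQ^{2n}\pi\le1/100$;
\item[(iii)] with probability at least $0.99$, $u(0,0)$ is within $a_0/4$ of a known function of $\zeta_\emptyset$ whose two values differ by at least $a_0$.
\end{itemize}
Then \emph{any algorithm with error at most $\eps$ on all these models has worst-case cost at least $Q^n/10$}. Indeed, suppose that its cost is smaller. By the inequalities of Markov and Chebyshev, with probability at least $0.89$ it makes fewer than $Q^n$ evaluations and errs by less than $a_0/4$. By (iii), it then finds $\zeta_\emptyset$ with probability at least $0.88$, which contradicts Lemma~\ref{lem_game}.

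\subsection{Recording the feedback in the state}

Let $\lambda=\min(\Lambda/4,1/12)$. Our models will satisfy (A.1) with the constant $2\lambda$. By Lemma~\ref{lem_exist}, they then satisfy (A.2).

Let $n\ge1$, let $N$ be a large even integer, and set $K=N^4$ and $H=nN(K+2)$. We cut $[0,1]$ into $H$ equal \emph{slots}, grouped into $n$ \emph{windows} $[(k-1)/n,k/n]$. A window consists of $N$ repetitions of one \emph{free slot} followed by a \emph{period} of $K$ slots, and it ends with $N$ more free slots. The $i$-th period of window $k$ is called period $(k,i)$.

Let $\psi_m$ be the tent function of height $1$ on slot $m$. It is $2H$-Lipschitz, and $\int\psi_m^2=1/(3H)$. We take a scalar Brownian motion and
\begin{equation}\label{sigma}
b=0,\qquad\sigma(t,y)=\lambda\sum_{m=1}^H\psi_m(t)f_m(y)\,\be_m\in\R^H,
\end{equation}
where $(\be_m)$ is the canonical basis and each $f_m$ is $2$-Lipschitz with values in $[0,1/(2H)]$. Then $\sigma$ satisfies (A.1) with the constant $2\lambda$.

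For $x\in\R^H$, we define the realized volatilities $R^k(x)\in\R^N$ by
$$R^k_i(x)=\Big(\frac{3H}{\lambda^2K}\sum_{m\in\text{period }(k,i)}x_m^2\Big)^{1/2}.$$
With the norm $|v|_N=(N^{-1}\sum_iv_i^2)^{1/2}$, we have
\begin{equation}\label{lipR}
|R^k(x)-R^k(x')|_N\le\frac{3\sqrt n}{\lambda}\,|x-x'|.
\end{equation}
The essential point is that this constant does not depend on $N$.

\begin{lemma}\label{lem_read}
Let $a,\delta>0$ and $k\le n$. Let $V$ be a bounded progressively measurable process, and let $x_m=\lambda\int\psi_mV\,dW$ for the slots of the periods of window $k$. Let $v_i\in[0,2a]$ be a random variable known at the start of period $(k,i)$. For $N$ larger than an absolute constant, the event
$$\big\{|V_s-v_i|\le\delta\text{ for all $i$ and all $s$ in period }(k,i)\big\}\cap\big\{|R^k(x)-v|_N>2\delta+2a/N\big\}$$
has probability at most $e^{-N}$.
\end{lemma}

This is proved in Appendix~\ref{app_prelim}. In both constructions below, $\varphi$ is the function equal to $1$ on $[0,1]$, to $0$ on $[2,\infty)$, and affine on $[1,2]$.

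\subsection{When the volatility depends on the SCR}

\begin{theorem}\label{thm_low3}
For every $\Lambda>0$ and $P\ge1$,
$$\log\cN_3(\eps)\ge\Big(\frac1{30}-o(1)\Big)\frac{\log^2(1/\eps)}{\log\log(1/\eps)}.$$
The bound holds already for models with $d\le1/\eps$, no drift, a scalar Brownian motion, one nonzero stress, and a volatility that depends only on time and on the SCR $(y_0-y_1)^+$.
\end{theorem}

\begin{proof}
Let $L=\log(1/\eps)$ and $n=\fl{L/\log L}$, and let $N$ be the largest even integer below $\eps^{-1/30}$. Set
$$\kappa=\frac{\lambda^2}{36\sqrt n},\qquad a_k=\kappa^{n-k}\frac{\lambda^2}{4H^2}\quad(0\le k\le n).$$
We have $\kappa^n=\eps^{1/2+o(1)}$ and $H^2=\eps^{-1/3+o(1)}$. Hence $a_0\ge100\eps$ for small $\eps$.

\emph{The game.} The nodes are the words $\alpha=(i_1,\dots,i_k)$ with $k\le n$ and letters in $\{1,\dots,N\}$. The secrets are independent and uniform on $\{0,1\}$. The lock of $\alpha$ is the vector $\zeta_{\alpha\cdot}=(\zeta_{\alpha i})_{i\le N}$. An attempt $r\in\R^N$ succeeds if $|r-\zeta_{\alpha\cdot}|_N<1/6$.

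Success requires fewer than $N/9$ coordinates with an error of at least $1/2$. Each unread secret produces such an error with probability at least $1/2$, independently. By Hoeffding's inequality, the locks are $(N/2,e^{-N/16})$-safe. Thus (ii) holds for small $\eps$.

\emph{The model.} The state is $(x,x')\in\R^H\times\R^n$. The component $x'$ does not move, and $x$ has the volatility~\eqref{sigma}. We take $f_m=0$ on the free slots, and $f_m(y)=\min((y_0-y_1)^+,2a_k)$ on the periods of window $k$. During period $(k,i)$, the stress $S_1$ adds $\lambda H^{-2}i$ to the $k$-th coordinate of $x'$. We interpolate $S_1$ linearly between periods and keep it constant at both ends of $[0,1]$. It is then $\lambda$-Lipschitz in time.

To the node $\alpha=(i_1,\dots,i_k)$ we attach the point $p_\alpha=\lambda H^{-2}(i_1,\dots,i_k,0,\dots,0)$. We set
$$g(x,x')=-\sum_\alpha a_{|\alpha|}\,\zeta_\alpha\,\varphi\big(4H^2|x'-p_\alpha|/\lambda\big)\,\Phi_\alpha(x),$$
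where $\Phi_\alpha=1$ for a leaf, and $\Phi_\alpha(x)=\varphi\big(12\,|R^k(x)/a_k-\zeta_{\alpha\cdot}|_N\big)$ for a node of depth $k-1<n$. At most one term is nonzero at any point. By~\eqref{lipR}, each term is Lipschitz with constant $4H^2a_n/\lambda+36\sqrt n\,\kappa/\lambda=2\lambda$, and hence so is $g$. The term of an internal node vanishes unless the attempt $R^k(x)/a_k$ succeeds. This gives (i).

\emph{The own funds.} Let $\alpha$ have depth $k$, let $t\le k/n$, and let $x$ vanish on the slots of the windows $k+1,\dots,n$. We claim that
\begin{equation}\label{claim3}
|u(t,x,p_\alpha)+a_k\zeta_\alpha|\le a_ke^{-N}.
\end{equation}
For $k=n$, the left side is zero. Assume the claim at depth $k$, and start the process from such a point with $\alpha$ of depth $k-1$. Since $x'$ stays at $p_\alpha$, the unstressed own funds remain bounded by $a_{k-1}$. During period $(k,i)$, the stress moves $p_\alpha$ to $p_{\alpha i}$, and \eqref{claim3} applies to the stressed state. The SCR is therefore within $a_{k-1}+a_ke^{-N}\le a_k/50$ of $a_k\zeta_{\alpha i}$.

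By Lemma~\ref{lem_read}, the terminal state satisfies $|R^k/a_k-\zeta_{\alpha\cdot}|_N\le1/25+2/N\le1/12$ with probability at least $1-e^{-N}$. In that case $\Phi_\alpha=1$. This proves \eqref{claim3} at depth $k-1$.

At the root, \eqref{claim3} gives (iii). Hence $\cN_3(\eps)\ge(N/2)^n/10$, which is the announced bound. The dimension is $H+n\le1/\eps$.
\end{proof}

\subsection{When the volatility depends on the own funds}

\begin{theorem}\label{thm_low2}
For every $\Lambda>0$, $P\ge1$ and $\delta>0$, we have $\cN_2(\eps)\ge\eps^{-4+\delta}$ for $\eps$ small enough. The bound holds already for models with $d\le1/\eps$, no drift, a scalar Brownian motion and all stresses equal to zero.
\end{theorem}

The record must now be the path of a martingale. We use a random walk with $N$ steps of size
$$\eta=\frac1{\sqrt N\log N}.$$
Each step takes about $N$ noisy observations to learn. Every window therefore multiplies the cost by about $N^2$ and divides the amplitude by about $\sqrt N$. This is the source of the exponent $4$.

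We first describe the locks. The children of a node are indexed by $z\in\{\pm1\}^{2N}$. Draw an independent uniform sign $\theta(z_1,\dots,z_{j-1})$ for each $j\le N$ and each prefix, and set
$$w_i(z)=\sum_{j\le i}z_j\,\theta(z_1,\dots,z_{j-1}),\qquad0\le i\le N.$$
For any fixed $\theta$ and uniform $z$, this is a simple random walk. Let $\mu(z)$ be $\eta w_N(z)$ truncated to $[-1/2,1/2]$. Given $\theta$, the secrets of the children are independent signs with means $\mu(z)$. The lock consists of $\theta$ and of these secrets.

An index $j\le N/2$ is \emph{flat} for $z$ if $w_{2j}(z)=w_{2j-2}(z)$. We call $z$ \emph{regular} if it has at least $N/8$ flat indices and $\eta\max_i|w_i(z)|\le1/4$. The proportion $p_N$ of regular $z$ does not depend on $\theta$. Hoeffding's inequality, in its maximal form, gives
$$1-p_N\le e^{-N/16}+2e^{-(\log N)^2/32}=o(\eta).$$
An attempt is a pair $(z,r)$ with $r\in\R^N$. It succeeds if $z$ is regular and $|r-w(z)|_N<1/6$, where $w=(w_1,\dots,w_N)$. The next lemma is proved in Appendix~\ref{app_game}.

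\begin{lemma}\label{lem_walk}
For $N$ large enough, this lock is $(N^2,e^{-N/100})$-safe.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_low2}]
We fix $n$ and let $N\to\infty$. Each internal node $\alpha$ receives an independent copy of the lock, with walk $w^\alpha$ and means $\mu^\alpha$. The root secret is a uniform sign. By Lemma~\ref{lem_walk}, (ii) holds with $Q=N^2$. Set
$$\kappa=\frac{\lambda^2}{36n^{3/2}},\qquad a_k=(\kappa\eta)^{n-k}N^{-11}\quad(0\le k\le n).$$

\emph{The model.} The state space is $\R^H$. In~\eqref{sigma}, we take $f_m=1/(2H)$ on the free slots. On the periods of window $k$, we let $f_m(y)$ be $a_k+y_0$ truncated to $[0,2a_k]$.

For a free slot $m$, let $G_m(x)=2H\sqrt{3H}\,x_m/\lambda$. Starting from $0$, the terminal values of the $G_m$ are independent standard Gaussian variables, whatever the feedback. Let $z^k(x)\in\{\pm1\}^{2N}$ list their signs in window $k$, and let $\alpha_k=(z^1,\dots,z^k)$ be the corresponding node. We smooth the signs with
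$$\chi_k(x)=\prod_{m\text{ free}}\Big(1-\varphi\big(2^kN^2|G_m(x)|\big)\Big).$$
If $\chi_{k-1}\ne0$, then all factors of $\chi_k$ equal $1$. Under the Gaussian law, the probability that some factor of $\chi_k$ differs from $1$ is at most $4n/N$. The payoff is
$$g=\sum_{k=0}^na_k\,\chi_k\,\zeta_{\alpha_k}\,I_k\,\Phi_k.$$
Here $I_n=\Phi_n=1$. For $1\le k\le n$, $I_{k-1}$ is the indicator that $z^k$ is regular for the lock of $\alpha_{k-1}$, and
$$\Phi_{k-1}=\varphi\big(12\,|r^k-w^{\alpha_{k-1}}(z^k)|_N\big),\qquad r^k_i(x)=\frac{R^k_i(x)-a_k}{\eta a_k}.$$
The query with leaf $\alpha_n$ and attempts $(z^k,r^k)$ determines $g(x)$, so (i) holds.

The function $g$ vanishes near every point at which one of the signs changes. Each $\chi_k$ has Lipschitz constant $O(N^3H^{3/2})=O(N^{21/2})$. By~\eqref{lipR}, $g$ is thus Lipschitz with constant $o(1)+36n^{3/2}\kappa/\lambda\le2\lambda$.

\emph{An approximate solution.} Consider the event that, for every internal node $\alpha$ and every $(z_1,\dots,z_N)$, the mean of $\zeta_{\alpha z}$ over $(z_{N+1},\dots,z_{2N})$ is within $2^{-N/4}$ of $\mu^\alpha(z)$. There are $2^{O(N)}$ such conditions, and each fails with probability at most $2\exp(-2^{N/2-1})$. The event thus has probability $1-o(1)$. We fix locks for which it holds. All expectations below are taken with respect to $W$, with its filtration $(\F_s)$.

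Define
$$\xi^*=\sum_{j=0}^nT_j,\qquad T_j=a_j\chi_j\zeta_{\alpha_j}I_j,\qquad Y^*_s=\E[\xi^*|\F_s],\qquad X^*_1=\int_0^1\sigma(s,Y^*_s)\,dW_s,$$
where the $T_j$ are evaluated at the Gaussian variables $G_m=\sqrt{3H}\int\psi_m\,dW$. We show that $g(X_1^*)=\xi^*$ with overwhelming probability.

Let $s$ lie in period $(k,i)$. Each $G_m$ is then either known at time $s$ or independent of $\F_s$. The known signs are $\alpha_{k-1}$ and $z^k_1,\dots,z^k_i$. The signs and moduli of the $G_m$ are independent. For $j\ge k$, we therefore have
$$\E[T_j|\F_s]=a_j\,p_N\,\E[\chi_j|\F_s]\,\E[\zeta_{\alpha_j}|\F_s],$$
with $1$ in place of $p_N$ if $j=n$. We distinguish three ranges of $j$.
\begin{itemize}
\item The terms $j<k$ contribute at most $2a_{k-1}$ to $|Y_s^*|$.
\item For $j>k$, we have $|\E[\zeta_{\alpha_j}|\F_s]|\le2^{-N/4}$, because each $\mu^\alpha$ has mean zero by symmetry of the walk.
\item For $j=k$, consider the event $\{\chi_{k-1}I_{k-1}\ne0\}$, and write $w_i=w_i^{\alpha_{k-1}}(z^k)$. On this event, $\E[\chi_k|\F_s]\ge1-4n/N$ and $|\eta w_i|\le1/4$. The truncation in $\mu$ then acts with conditional probability at most $2e^{-(\log N)^2/32}$. Since the walk is a martingale bounded by $N$, we get $\E[\zeta_{\alpha_k}|\F_s]=\eta w_i+o(\eta)$.
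\end{itemize}
All these estimates are uniform. On $\{\chi_{k-1}I_{k-1}\neq0\}$, we conclude that $|Y^*_s-a_k\eta w_i|\le3\kappa\eta a_k$ throughout every period $(k,i)$.

We apply Lemma~\ref{lem_read}, with $v_i$ equal to $a_k(1+\eta w_i)$ truncated to $[0,2a_k]$. Outside an event of probability $e^{-N}$, the condition $\chi_{k-1}I_{k-1}\ne0$ implies
$$|r^k(X_1^*)-w|_N\le6\kappa+\frac2{\eta N}\le\frac1{12},$$
and thus $\Phi_{k-1}(X_1^*)=1$. Since $|g|$ and $|\xi^*|$ are at most $1$, we obtain $\|g(X^*_1)-\xi^*\|\le2\sqrt n\,e^{-N/2}$.

\emph{The true solution.} Let $X=X^{0,0}$. We have $X_1=\int_0^1\sigma(s,Y_s)dW_s$ with $Y_s=\E[g(X_1)|\F_s]$. By It\^o's isometry and Jensen's inequality,
$$\|g(X_1)-g(X_1^*)\|\le4\lambda^2\|g(X_1)-\xi^*\|.$$
It follows that $|u(0,0)-\E[\xi^*]|\le2\|g(X_1^*)-\xi^*\|=o(a_0)$. Moreover, $|\E[T_j]|\le2^{-N/4}$ for $j\ge1$, and $\E[T_0]=a_0\zeta_\emptyset(1-o(1))$. Hence $u(0,0)=a_0(\zeta_\emptyset+o(1))$, which is (iii).

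Finally, $a_0\ge100N^{-n/2-12}$ for large $N$. Let $N$ be the largest even integer with $N^{-n/2-12}\ge\eps$. Then $d=H\le1/\eps$, and
$$\cN_2(\eps)\ge N^{2n}/10\ge c_n\,\eps^{-4n/(n+24)}$$
for some $c_n>0$. It remains to choose $n$ large.
\end{proof}

Theorems~\ref{thm_nested}, \ref{thm_mlmc}, \ref{thm_low3} and~\ref{thm_low2}, together with Bakhvalov's bound, prove~\eqref{main}.

\section{Some consequences for the ALM}\label{sec_alm}

The three classes correspond to familiar management rules. Dividends, capital injections and crediting rates that respond to the SCR at a bounded rate act on the drift. So does a cost-of-capital charge proportional to the SCR, by Remark~\ref{rk_f}. Under (A.1) and (A.2), the full circularity of these rules leaves the Monte-Carlo exponent unchanged. An asset allocation acts on the volatility. If it depends on the own funds, as in portfolio insurance, the worst-case exponent doubles. If it depends on the SCR, no method that only evaluates the coefficients can have a guarantee polynomial in $d$ and $1/\eps$ on the whole class. This includes regression and neural network methods trained on simulated paths.

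These conclusions have limits. The lower bounds use degenerate diffusions, artificial payoffs and a dimension that grows with $1/\eps$. They do not imply that a given ALM model is hard. The constant $C_\delta$ in Theorem~\ref{thm_mlmc} is large, and we make no claim about practical efficiency. The Lipschitz assumptions cover maxima and square-root aggregation with a fixed correlation matrix, but not the discontinuous change of correlation in the market risk module discussed in~\cite{ACI}. We have not treated coefficients that depend on the gradient of $u$, and we do not know whether ellipticity or smoothness lowers the last two rates in~\eqref{main}.

\appendix
\section{Technical proofs for Theorems~\ref{thm_low3} and~\ref{thm_low2}}\label{app}

\subsection{Preliminary results}\label{app_prelim}

The first lemma is the usual contraction argument for forward-backward equations~\cite{Ant,Del}, with the stresses added.

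\begin{lemma}\label{lem_exist}
Assume (A.1) with a constant $\Lambda'$. Assume also that $b$ and $\sigma$ are $\ell$-Lipschitz in $x$ and in $y$, where $4\ell(1+2\Lambda'(1+\Lambda'))\le1$. Then \eqref{model} has a solution that is $2\Lambda'$-Lipschitz in $x$. This applies in particular when $\ell=\Lambda'\le1/6$.
\end{lemma}

\begin{proof}
Consider the measurable functions $v$ that are $2\Lambda'$-Lipschitz in $x$ and for which $v-g$ is bounded. They form a complete space for the uniform distance. Let $\Gamma v(t,x)=\E[g(X_1)]$, where $X$ solves the stochastic equation in~\eqref{model} with $v$ in place of $u$. Then $\Gamma v-g$ is bounded. For two pairs $(x,v)$ and $(x',v')$, the quantity $D=\sup_s\|X_s-X'_s\|$ satisfies
$$D\le|x-x'|+2\ell\Big(\big(1+2\Lambda'(1+\Lambda')\big)D+\sup|v-v'|\Big).$$
Hence $D\le2|x-x'|+4\ell\sup|v-v'|$. Thus $\Gamma v$ is $2\Lambda'$-Lipschitz in $x$, and $\Gamma$ is a contraction with factor $4\ell\Lambda'\le1/2$.
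\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_read}]
On period $(k,i)$, let $E_s$ be $V_s-v_i$ truncated to $[-\delta,\delta]$. Set
$$G_m=\sqrt{3H}\int\psi_m\,dW,\qquad Z_m=\frac{\sqrt{3H}}\delta\int\psi_mE\,dW.$$
On the first event of the statement, the truncation is inactive. By the local property of the stochastic integral, we have on this event
$$|R^k_i(x)-v_i|\le2a\,\Big|\Big(\frac1K\sum_mG_m^2\Big)^{1/2}-1\Big|+\delta\Big(\frac1K\sum_mZ_m^2\Big)^{1/2},$$
where the sums run over period $(k,i)$. By the chi-square tail bound, the first term exceeds $2a/N$ with probability at most $2e^{-K/(8N^2)}=2e^{-N^2/8}$.

Each $Z_m$ is a martingale increment with quadratic variation at most $1$. Given the past of its slot, we thus have $\E[e^{cZ_m}]\le e^{c^2/2}$ for all $c$. Integrating in $c$ against the law $\mathcal N(0,1/2)$ gives $\E[e^{Z_m^2/4}]\le\sqrt2$. The sum of the $NK$ variables $Z_m^2$ therefore exceeds $4NK$ with probability at most $(\sqrt2/e)^{NK}$. We conclude with the triangle inequality for $|\cdot|_N$, since $2Ne^{-N^2/8}+(\sqrt2/e)^{NK}\le e^{-N}$ for large $N$.
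\end{proof}

\subsection{The game and its locks}\label{app_game}

\begin{proof}[Proof of Lemma~\ref{lem_game}]
We may assume that the player is deterministic. Call an internal node \emph{premature} if it is first opened by a query before which fewer than $Q$ of its children were open. If the root is opened and no node is premature, then at least $Q^n$ leaves are open. This is impossible, because a query opens only one leaf.

Fix an internal node $\alpha$, and condition on $\zeta_\emptyset$ and on all other locks. The answers do not involve the lock of $\alpha$ until a query passes through $\alpha$. Whether this ever happens is therefore determined by the conditioning. Suppose that it does.

Consider the modified run in which every attempt at $\alpha$ is declared a failure. We stop it as soon as $Q$ children of $\alpha$ are open, or after $Q^n$ queries. This run accesses the lock of $\alpha$ only by reading the secrets of open children. Each of its attempts at $\alpha$ thus really succeeds with probability at most $\pi$. The modified run agrees with the true run until $\alpha$ is opened. Hence $\alpha$ is premature with conditional probability at most $Q^n\pi$.

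The queries pass through at most $nQ^n$ internal nodes. Summing over $\alpha$, we find that the root is opened with probability at most $nQ^{2n}\pi$. As long as it is not opened, the answers are the same for both values of $\zeta_\emptyset$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_walk}]
We may assume that the procedure is deterministic and reads $N^2$ distinct secrets. Let $(\hat z,\hat r)$ be its attempt, and let $P_\theta$ be the law of the secrets that it reads, given $\theta$.

Fix $z$. For $F\subset\{1,\dots,N/2\}$, we define $\theta^F$ by reversing the two signs $\theta(z_1,\dots,z_{2j-2})$ and $\theta(z_1,\dots,z_{2j-1})$ for each $j\in F$ that is flat for $z$. This leaves all the values $w_{2j}(z)$ unchanged, and hence also the flat indices. So $\theta\mapsto\theta^F$ is an involution. Consequently, if $F$ is uniform and independent of $\theta$, then $\theta^F$ is uniform and independent of $F$.

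Each $w_i(z)$ changes by at most $2$. Suppose that $z'$ first differs from $z$ at an index $i\le N$. Then $w_N(z')$ is the sum of $w_{i-1}(z)$, of $z'_i\theta(z_1,\dots,z_{i-1})$, and of terms that are not affected. If there is no such index, $w_N(z')$ is unchanged. Every mean $\mu(z')$ thus changes by at most $4\eta$.

The likelihood ratio of a single secret therefore has mean $1$ and lies within $8\eta$ of $1$. With $p=400$, its $p$-th moment is $1+O(\eta^2)$. Conditioning successively on the secrets already read, we get
$$\int\Big(\frac{dP_\theta}{dP_{\theta^F}}\Big)^pdP_{\theta^F}\le e^{O(\eta^2N^2)}=e^{o(N)},$$
uniformly in $z$, $\theta$ and $F$. H\"older's inequality now gives
$$\Pb(\hat z=z,\ \text{success})\le e^{o(N)}\,q_z^{1-1/p}.$$
Here $q_z$ is the probability of the same event when success is still judged with $\theta$, but the secrets are drawn from $P_{\theta^F}$.

To bound $q_z$, we condition on $\theta^F$ and on the secrets read. This fixes $\hat z$, $\hat r$ and the flat indices, whose number $J$ must be at least $N/8$ for success. Under $\theta$, the values $w_{2j-1}(z)$ at the flat indices equal $w_{2j-2}(z)\pm1$, with independent uniform signs. Each of them differs from $\hat r_{2j-1}$ by at least $1$ with probability at least $1/2$. Success allows fewer than $N/36<J/4$ such errors. By Hoeffding's inequality,
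$$q_z\le e^{-N/64}\,\Pb(\hat z=z).$$
There are $4^N$ values of $z$, so $\sum_z\Pb(\hat z=z)^{1-1/p}\le4^{N/p}$. The probability of success is thus at most
$$\exp\Big(o(N)+\frac{N\log4}{400}-\frac{399}{400}\cdot\frac N{64}\Big)\le e^{-N/100}$$
for $N$ large enough.
\end{proof}

\end{document}
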